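# Exact Distributed Feedback Optimization of Linear Multi-agent Systems at Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a network of agents that must steer a stable linear plant, subject to an unknown constant disturbance, to a steady state minimizing a sum of private smooth convex costs. The distributed gradient controller of Mehrnoosh and Bianchin needs a small stepsize and the global output, and its fixed points are in general not optimal. We give a sample-and-hold controller that uses the exact steady-state gain and local output measurements, and we prove that the closed loop converges to an optimizer. When the hold time exceeds an explicit threshold, a schedule with growing hold times makes the steady-state cost error decay as $O(1/(\gamma k^2))$, where $\gamma$ is the spectral gap of the network. If the total cost has quadratic growth with condition number $\kappa$, a periodic schedule gives linear convergence with time constant $O(\tau+\sqrt{\kappa/\gamma})$, where $\tau$ is the time constant of the plant. Both orders are worst-case optimal among first-order controllers.

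**Keywords:** optimization algorithms, feedback optimization, distributed control, accelerated methods

## 1 Introduction

In optimal steady-state regulation, the operating point of a plant is specified by an optimization problem that depends on unmeasured disturbances. Feedback optimization solves this problem in closed loop, using output measurements and the steady-state gain of the plant [3], [4]. Mehrnoosh and Bianchin [1], [2] formulated a distributed version, in which physically coupled agents hold private convex costs. Their main theorem states that a distributed gradient controller with a small stepsize converges to a fixed point. Under restricted strong convexity, they also obtain linear convergence to a neighborhood of the optimizers. They leave open exact convergence, local output feedback, and constraints.

Most centralized guarantees rest on a low controller gain, including those for restarted accelerated flows [5]. Carnevale et al. [6] recently proved linear convergence under quadratic growth, with a gain limit proportional to the contraction margin of the plant. A slow plant then slows down every step of the optimization. The gain limit can be removed under a structural condition on the loop [7] or, for strongly convex costs, with an estimator built from a dynamic model of the plant [8]. Distributed designs exist for aggregative costs with decoupled dynamics [9] and for plants modeled as static maps [10], and a decentralized design with a suboptimal steady state is given in [11]. When there is no plant and the costs are known, the optimal communication complexity is well understood [12]–[14]. We are not aware of a controller that attains this complexity in closed loop with a coupled dynamical plant.

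We make three contributions. First, we construct a distributed controller that converges to an exact optimizer under the stability, convexity, and smoothness assumptions of [1]. It needs only local outputs and respects convex constraints on the local inputs, provided the constraint sets are known to all agents. Second, we prove accelerated rates for sufficiently long hold times, in which the time constant of the plant is added to the optimization time instead of multiplying it. Third, we prove lower bounds of the same order for first-order controllers. We also show that the stepsize bound of [1, Theorem 1], as stated, does not guarantee convergence.

The components of the controller are known. Holding the input and correcting a static model by the measured offset is standard in real-time optimization [15], [16]; see [17] for sampled-data feedback optimization. We also use dynamic average consensus [18], gradient tracking [19], Chebyshev averaging [12], an accelerated penalty method [20], and a regularized accelerated inner loop in the style of [21], [22]. What is new is their combination and its closed-loop analysis. The main difficulty is that, without strong convexity, the optimizers need not depend continuously on the disturbance estimate, and the estimated problem may have no solution.

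Section 2 states the problem. Section 3 presents the controller and proves convergence and the rates. Section 4 contains the lower bounds and the counterexample, and Section 5 concludes.

## 2 Preliminaries

We first fix the notation and then describe the plant, the costs, and the network.

**Notation.** For $V=col(v_1,\dots,v_N)$, we write $\bar v=\frac1N\sum_i v_i$ and $V_\perp=V-\mathbf 1\otimes\bar v$. Matrices of size $N\times N$ act blockwise on such vectors. For $u=col(u_1,\dots,u_N)\in\mathbb R^m$, let $S_iu=u_i$ and $S=diag(S_1,\dots,S_N)$. Thus $S(\mathbf 1\otimes u)=u$ and $\|S\|\le1$. Norms are Euclidean.

**Problem Setting.** The plant is

$$x^{k+1}=Ax^k+Bu^k+Ew,\qquad y_i^k=C_ix^k+D_iu^k,\qquad y^k=\sum_{i=1}^Ny_i^k=Cx^k+Du^k, \tag{1}$$

where $w$ is constant and unknown. Agent $i$ sets $u_i^k$ and measures only $y_i^k\in\mathbb R^p$. This covers outputs $y_i$ that depend only on subsystem $i$. It also covers the setting of [1], where every agent measures $y$, by taking $y_i=y/N$. We define

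$$G=[G_1,\dots,G_N]=C(I-A)^{-1}B+D,\qquad d^*=C(I-A)^{-1}Ew,\qquad h(u)=(I-A)^{-1}(Bu+Ew).$$

A constant input $u$ yields the steady state $h(u)$ and the output $Gu+d^*$. As in [1], every agent knows $G$.

**Assumption 1.** *The matrix $A$ is Schur stable. We fix $c_A,\tau\ge1$ such that $\|A^k\|\le c_Ae^{-k/\tau}$ for all $k\ge0$.* □

The agents seek to solve

$$\min_{u\in\mathcal U}\ F(u):=\sum_{i=1}^N\Phi_i(u,Gu+d^*), \tag{2}$$

where only agent $i$ knows $\Phi_i$. The set $\mathcal U=\mathcal U_1\times\dots\times\mathcal U_N$ is closed, convex, and known to all agents. In [1], $\mathcal U=\mathbb R^m$.

**Assumption 2.** *Each $\Phi_i$ is convex and has a Lipschitz gradient. The solution set $\mathcal U^*$ of (2) is nonempty.* □

Let $F^*$ be the optimal value and let $f_i(v,d):=\Phi_i(v,Gv+d)$. We fix $L,M>0$ such that every $\nabla_vf_i$ is $L$-Lipschitz in $v$ and every $\nabla_df_i$ is $M$-Lipschitz in $d$. For stacked arguments, $f(V,d):=\sum_if_i(v_i,d_i)$, and $f(V,d^*)$ means that every $d_i$ equals $d^*$.

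**Assumption 3.** *The mixing matrix $W$ is symmetric, doubly stochastic, and supported on a connected communication graph. The agents know $\beta\in(0,1)$ such that $\|W-\frac1N\mathbf 1\mathbf 1^T\|\le\beta$. We set $\gamma:=1-\beta$.* □

The agents share a clock. In one time step, each agent may read its output, evaluate one gradient, and exchange one message with its neighbors.

Let $\mathsf T_T$ be the Chebyshev polynomial of degree $T$ and set $Q_T:=\mathsf T_T(W/\beta)/\mathsf T_T(1/\beta)$. The agents can apply $Q_T$ in $T$ steps by the three-term recurrence. This matrix preserves averages and fixes consensus vectors. Since $|\mathsf T_T|\le1$ on $[-1,1]$ and $\operatorname{arccosh}(1/\beta)\ge\sqrt\gamma$,

$$\|Q_TV_\perp\|\le q_T\|V_\perp\|,\qquad q_T:=2e^{-T\sqrt\gamma}. \tag{3}$$

In particular, $q_T\le1/10$ when $T\ge3/\sqrt\gamma$.

## 3 Methodology and Analysis

In [1], agent $i$ updates a copy $u_{(i)}$ of the input by

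$$u_{(i)}^{k+1}=\sum_jw_{ij}u_{(j)}^k-\eta\,[I_m,\ G^T]\,\nabla\Phi_i(u_{(i)}^k,y^k) \tag{4}$$

and applies its $i$th block. Every gradient step therefore excites the plant, and the resulting transient enters the next gradient. We instead let the optimization run on an estimate of $d^*$ while the input is held and the plant settles.

**Schedule.** Time is divided into *epochs* $t=0,1,\dots$ of length $2K_t$, with epoch $t$ starting at time $k_t$. The optimization proceeds in *stages* $s=1,2,\dots$ of length $2T_s$. Each epoch $t\ge1$ consists of a nonempty block $\mathcal S_t$ of consecutive stages, so $K_t=\sum_{s\in\mathcal S_t}T_s$. Epoch $0$ contains no stage, and $K_0=K_1$. We call a schedule *admissible* if

$$T_1\ge3/\sqrt\gamma,\qquad T_s\le T_{s+1}\le2T_s,\qquad K_t\le K_{t+1}\le2K_t .$$

**Controller.** During epoch $t$, the input is $u^k=a^t$. Agent $i$ stores the $i$th block of each stacked vector below. Given a common $u^0\in\mathcal U$, the initial values are $a^0=a^1=u^0$, $Z^1=\mathbf 1\otimes u^0$, $\Lambda^1=0$, and $\hat d^0=r^{-1}=0$.

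*(i) Estimation.* At the midpoint of epoch $t$, each agent samples a residual. During the second half of the epoch, the agents update their estimates of $d^*$:

$$r_i^t=N\big(y_i^{k_t+K_t}-G_ia_i^t\big),\qquad \hat d^{t+1}=Q_{K_t}\big(\hat d^t+r^t-r^{t-1}\big). \tag{5}$$

*(ii) Optimization.* In parallel, stage $s\in\mathcal S_t$ works with the convex function

$$\varphi_s(V)=f(V,\hat d^t)+\langle\Lambda^s,V\rangle+\frac{128L}{\gamma}\langle V,(I-W)V\rangle .$$

Its gradient can be computed in one step and is Lipschitz with constant $\ell:=513L/\gamma$. Let $T=T_s$, $\sigma_j=j(j+1)/(4\ell)$, and $V_0=Z_0=Z^s$. In the first half of the stage, for $j=1,\dots,T$,

$$\begin{aligned}\tilde V_j&=\frac{(j-1)V_{j-1}+2Z_{j-1}}{j+1},\\ Z_j&=\mathrm{Proj}_{\mathcal U^N}\Big(Z^s-\frac1{1+\sigma_j/\sigma_T}\sum_{l=1}^j\frac l{2\ell}\nabla\varphi_s(\tilde V_l)\Big),\\ V_j&=\frac{(j-1)V_{j-1}+2Z_j}{j+1}.\end{aligned} \tag{6}$$

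Set $V^s=V_T$, $Z^{s+1}=Z_T$, and $g^s=\nabla_vf(V^s,\hat d^t)$. In the second half of the stage, the agents compute $Q_TV^s$ and

$$\Lambda^{s+1}=Q_T(\Lambda^s+g^s)-g^s. \tag{7}$$

*(iii) Actuation.* If $s$ is the last stage of epoch $t$, then

$$a^{t+1}=\mathrm{Proj}_{\mathcal U}\big(SQ_{T_s}V^s\big). \tag{8}$$

Since $\mathcal U$ is a product, (8) is computed locally. Each message contains at most $2m+p$ numbers.

To state the results, let $\tilde B=(I-A)^{-1}B$, $\tilde C=N\,col(C_i)$, $\tilde D=N\,col(C_i\tilde B+D_i-G_iS_i)$, and

$$\Gamma:=5c_A\Big(N+\sqrt{M/L}\,\big(\|\tilde D\|+\|\tilde C\|\|\tilde B\|\big)\Big),\qquad \bar\tau:=\max\{\tau,\gamma^{-1/2}\},\qquad K^*:=6\bar\tau\ln(50\Gamma\bar\tau). \tag{9}$$

**Theorem 1 (Exact convergence of the state sequence).** *Let Assumptions 1–3 hold, and let the schedule be admissible with $K_t\ge K^*$ for some $t$. Then, for every $x^0$ and every $u^0\in\mathcal U$, the closed loop (1), (5)–(8) satisfies $u^k\in\mathcal U$ for all $k$, and there is $u^\infty\in\mathcal U^*$ such that*

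$$u^k\to u^\infty,\qquad x^k\to h(u^\infty),\qquad Z^s\to\mathbf 1\otimes u^\infty,\qquad\hat d^t\to\mathbf 1\otimes d^*. \qquad □$$

The gains in (6) do not depend on $\tau$ or $c_A$. Moreover, every admissible schedule with $K_t\to\infty$ meets the hypothesis. One controller therefore works for all stable plants with steady-state gain $G$, without any bound on their dynamics.

The proof shows that the optimization dissipates an energy, that the estimation error injects energy, and that the injection is a small fraction of the earlier dissipation. We begin with a variant of the usual estimate-sequence bound [21].

**Lemma 1 (One stage).** *Let $\alpha_s:=\sigma_{T_s}$ and $\Delta_s:=\|V^s-Z^s\|$. For all $U\in\mathcal U^N$,*

$$\alpha_s\big(\varphi_s(V^s)-\varphi_s(U)\big)+\tfrac12\Delta_s^2+\|Z^{s+1}-U\|^2\le\|Z^s-U\|^2. \tag{10}$$

*In particular, $\|Z^{s+1}-V^s\|\le\Delta_s$.* □

*Proof.* Let $\varrho(U)=\|U-Z^s\|^2/(2\sigma_T)$, and let $\hat\varphi_j$ be the sum of $\varrho$ and the linearization of $\varphi_s$ at $\tilde V_j$. Then $\hat\varphi_j$ is convex and $\hat\varphi_j\le\varphi_s+\varrho$. The function

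$$\psi_j(U)=\tfrac12\|U-Z^s\|^2+\sum_{l=1}^j(\sigma_l-\sigma_{l-1})\hat\varphi_l(U)$$

is $(1+\sigma_j/\sigma_T)$-strongly convex, and $Z_j$ minimizes it over $\mathcal U^N$.

We claim that $\psi_j(Z_j)\ge\sigma_j(\varphi_s+\varrho)(V_j)$. This holds for $j=0$. If it holds for $j-1$, then

$$\begin{aligned}\psi_j(Z_j)&\ge\sigma_{j-1}\hat\varphi_j(V_{j-1})+\tfrac12\|Z_j-Z_{j-1}\|^2+(\sigma_j-\sigma_{j-1})\hat\varphi_j(Z_j)\\&\ge\sigma_j\hat\varphi_j(V_j)+\tfrac{(j+1)^2}8\|V_j-\tilde V_j\|^2\ \ge\ \sigma_j(\varphi_s+\varrho)(V_j).\end{aligned}$$

The last step uses the smoothness of $\varphi_s$ and $(j+1)^2/8\ge\sigma_j\ell/2$.

Finally, $\psi_T(Z_T)+\|U-Z_T\|^2\le\psi_T(U)\le\|U-Z^s\|^2+\sigma_T\varphi_s(U)$, which gives (10). The last assertion follows by taking $U=V^s$. ∎

For admissible schedules, the weights satisfy

$$\frac1{228L}\le\frac{\gamma T_s^2}{2052L}\le\alpha_s\le\frac{\gamma T_s^2}{1026L},\qquad\alpha_{s+1}\le4\alpha_s. \tag{11}$$

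Next, we introduce a measure of suboptimality. For points $\zeta=(V,d)$ and $\zeta'$, the gap $\mathcal D=f(\zeta')-f(\zeta)-\langle\nabla f(\zeta),\zeta'-\zeta\rangle$ is a nonnegative function of $\zeta'$. Taking a gradient step on this function in one block of variables shows that

$$\|\nabla_vf(\zeta')-\nabla_vf(\zeta)\|^2\le2L\mathcal D,\qquad\|\nabla_df(\zeta')-\nabla_df(\zeta)\|^2\le2M\mathcal D. \tag{12}$$

In particular, $\nabla_vf$ is $\sqrt{LM}$-Lipschitz in $d$.

Fix $u^*\in\mathcal U^*$ and set $V^*=\mathbf 1\otimes u^*$, $g^*=\nabla_vf(V^*,d^*)$, and $\Lambda^*=-g^*_\perp$. Let $\mathcal B(V)$ be the gap $\mathcal D$ for $\zeta=(V^*,d^*)$ and $\zeta'=(V,d^*)$. Define

$$\begin{aligned}\Psi(V)&:=f(V,d^*)-F^*+\langle\Lambda^*,V\rangle+L\|V_\perp\|^2\\&\phantom{:}=\mathcal B(V)+\langle\nabla F(u^*),\bar v-u^*\rangle+L\|V_\perp\|^2.\end{aligned} \tag{13}$$

On $\mathcal U^N$, the three terms in the second line are nonnegative. Also, $\Psi(\mathbf 1\otimes u)=F(u)-F^*$. Hence $\mathcal B(\mathbf 1\otimes u)=0$ for every $u\in\mathcal U^*$. By (12), $g^*$, $\Lambda^*$, and $\Psi$ do not depend on the choice of $u^*$.

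The energy $\mathcal E_s$ and the dissipation $J_s$ are defined by

$$Y_s:=\frac{\alpha_s\|\Lambda^s-\Lambda^*\|^2}{256L},\qquad\mathcal E_s:=\|Z^s-V^*\|^2+2Y_s,\qquad J_s:=\Delta_s^2+\alpha_s\Psi(V^s)+Y_s .$$

Only $\mathcal E_s$ depends on $u^*$. We write $\varepsilon_t:=\|\hat d^t-\mathbf 1\otimes d^*\|$ for the estimation error.

**Lemma 2 (Dissipation).** *For every $u^*\in\mathcal U^*$ and $s\in\mathcal S_t$,*

$$\mathcal E_{s+1}+\tfrac14J_s\le\mathcal E_s+2\alpha_sM\varepsilon_t^2. \qquad □\tag{14}$$

*Proof.* Write $V=V^s$ and $\tilde\Lambda^s=\Lambda^s-\Lambda^*$. By (7), $\Lambda^s$ and $\tilde\Lambda^s$ have zero average. Convexity in $d$ at $V$, smoothness in $d$ at $V^*$, and (12) give

$$\begin{aligned}f(V,\hat d^t)-f(V^*,\hat d^t)&\ge f(V,d^*)-F^*-\sqrt{2M\mathcal B(V)}\,\varepsilon_t-\tfrac M2\varepsilon_t^2\\&\ge f(V,d^*)-F^*-\tfrac12\mathcal B(V)-\tfrac32M\varepsilon_t^2.\end{aligned}$$

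The penalty in $\varphi_s(V)$ is at least $128L\|V_\perp\|^2$, and

$$\langle\tilde\Lambda^s,V\rangle\ge-\frac{\|\tilde\Lambda^s\|^2}{256L}-64L\|V_\perp\|^2 .$$

With (13), these bounds yield $\alpha_s(\varphi_s(V)-\varphi_s(V^*))\ge\frac12\alpha_s\Psi(V)-Y_s-\frac32\alpha_sM\varepsilon_t^2$. Lemma 1 with $U=V^*$ then gives

$$\|Z^{s+1}-V^*\|^2+\tfrac12\Delta_s^2+\tfrac12\alpha_s\Psi(V)\le\|Z^s-V^*\|^2+Y_s+\tfrac32\alpha_sM\varepsilon_t^2. \tag{15}$$

Since $\Lambda^*+g^*$ is a consensus vector, (7) reads $\tilde\Lambda^{s+1}=Q_T\tilde\Lambda^s-(I-Q_T)(g^s-g^*)$. By (3) and (12),

$$\|\tilde\Lambda^{s+1}\|\le0.1\|\tilde\Lambda^s\|+1.1\sqrt{2L\Psi(V)}+1.1\sqrt{LM}\,\varepsilon_t .$$

Hence $\|\tilde\Lambda^{s+1}\|^2\le\frac1{32}\|\tilde\Lambda^s\|^2+8L\Psi(V)+4LM\varepsilon_t^2$. Using $\alpha_{s+1}\le4\alpha_s$, we obtain

$$2Y_{s+1}\le\tfrac14Y_s+\tfrac14\alpha_s\Psi(V)+\tfrac18\alpha_sM\varepsilon_t^2 .$$

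Adding this to (15) proves (14). ∎

The estimation error enters (14) only through its square, and it is not multiplied by the distance to $u^*$. This is what allows us to close the loop without strong convexity.

Let $\xi^t:=x^{k_t+K_t}-h(a^t)$ be the transient at the sampling instant, and let $\delta_t:=e^{-K_t/\bar\tau}$. For $t\ge1$, let $P_t$ be the value of $\mathcal E_s$ at the first stage of epoch $t$, and set

$$\mathcal J_t:=\sum_{s\in\mathcal S_t}J_s,\qquad\omega_t:=\sqrt{M/L}\,\big(\|\hat d^t_\perp\|+\|\tilde C\|\|\xi^{t-1}\|\big),\qquad e_t:=K_t^2\omega_t^2 .$$

We put $\mathcal J_0=\mathcal J_{-1}=0$.

**Lemma 3 (The loop through the plant).** *For $t\ge1$,*

$$P_{t+1}+\tfrac14\mathcal J_t\le P_t+e_t,\qquad\sum_{s\in\mathcal S_t}2\alpha_sM\varepsilon_t^2\le e_t, \tag{16}$$

$$\|a^{t}-a^{t-1}\|^2\le20K_{t-1}(\mathcal J_{t-1}+\mathcal J_{t-2}). \tag{17}$$

*If moreover $K_t\ge K^*$, then*

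$$e_{t+1}\le\tfrac{\delta_t}{64}\big(e_t+\mathcal J_{t-1}+\mathcal J_{t-2}\big). \qquad □\tag{18}$$

*Proof. 1) Injected energy.* By (1) and (5),

$$r^t=\tilde C\xi^t+\tilde Da^t+\tilde C(I-A)^{-1}Ew,\qquad\bar r^t=d^*+C\xi^t. \tag{19}$$

By induction, the average of $\hat d^t$ is $\bar r^{t-1}$. Since $C\xi$ is the average of the blocks of $\tilde C\xi$, we have $\sqrt N\|C\xi\|\le\|\tilde C\|\|\xi\|$. Thus $M\varepsilon_t^2\le L\omega_t^2$. By (11), $\sum_{s\in\mathcal S_t}2\alpha_sL\le K_t^2$. This proves the second part of (16), and summing (14) proves the first.

*2) Input increments.* For $t=1$, (17) holds because $a^1=a^0$. Let $\bar z_t$ be the average of $Z^s$ at the first stage of epoch $t$, so that $\bar z_1=a^1$. If $s$ is the last stage of epoch $t$, then $\bar v^s\in\mathcal U$, and (8) gives

$$\|a^{t+1}-\bar v^s\|\le q_{T_s}\|V^s_\perp\|. \tag{20}$$

By (11) and (13), $\|V_\perp^s\|^2\le228\alpha_s\Psi(V^s)$. With Lemma 1,

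$$\|a^{t+1}-\bar z_{t+1}\|\le\sqrt{2.28\,\alpha_s\Psi(V^s)}+\Delta_s\le2\sqrt{\mathcal J_t}. \tag{21}$$

Lemma 1 also gives $\|Z^{s+1}-Z^s\|\le2\Delta_s$. Epoch $t$ has at most $K_t$ stages, so $\|\bar z_{t+1}-\bar z_t\|\le2\sqrt{K_t\mathcal J_t}$. Therefore $\|a^{t+1}-a^t\|\le4\sqrt{K_t\mathcal J_t}+2\sqrt{\mathcal J_{t-1}}$, which implies (17).

*3) Estimation error.* The plant dynamics give

$$\xi^t=A^{K_t}\big(A^{K_{t-1}}\xi^{t-1}-\tilde B(a^t-a^{t-1})\big).$$

From this identity and from (3), (5), and (19),

$$\begin{aligned}\|\xi^t\|&\le c_A\delta_t\big(\|\xi^{t-1}\|+\|\tilde B\|\|a^t-a^{t-1}\|\big),\\ \|\hat d_\perp^{t+1}\|&\le2\delta_t\big(\|\hat d^t_\perp\|+\|\tilde C\|\|\xi^{t-1}\|+\|\tilde C\|\|\xi^t\|+\|\tilde D\|\|a^t-a^{t-1}\|\big).\end{aligned}$$

Hence $\omega_{t+1}\le\Gamma\delta_t(\omega_t+\|a^t-a^{t-1}\|)$. By (17) and admissibility,

$$e_{t+1}\le160\,\Gamma^2K_t^3\delta_t^2\,(e_t+\mathcal J_{t-1}+\mathcal J_{t-2}).$$

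The inequality $z^3\le11e^{z/2}$ gives $K_t^3\le11\bar\tau^3\delta_t^{-1/2}$. For $K_t\ge K^*$, we conclude that

$$\delta_t^{1/2}\le(50\Gamma\bar\tau)^{-3},\qquad160\,\Gamma^2K_t^3\delta_t\le\frac{160\cdot11}{50^3}<\frac1{64}, \tag{22}$$

and (18) follows. ∎

*Proof of Theorem 1.* Feasibility follows from (8). Choose $t_0\ge1$ with $K_{t_0}\ge K^*$, and let $b=\mathcal J_{t_0-1}+\mathcal J_{t_0-2}$. Summing (16) and (18) over any finite range starting at $t_0$ gives

$$\sum\mathcal J_t\le4\Big(P_{t_0}+\sum e_t\Big),\qquad\sum e_t\le e_{t_0}+\tfrac1{64}\Big(\sum e_t+2\sum\mathcal J_t+2b\Big).$$

Substituting the first inequality into the second, we obtain

$$\sum_{t\ge t_0}e_t\le P_{t_0}+2e_{t_0}+b,\qquad\sum_{t\ge t_0}\mathcal J_t\le8(P_{t_0}+e_{t_0}+b). \tag{23}$$

Thus $\varepsilon_t$, $\Delta_s$, $Y_s$, and $\Psi(V^s)$ tend to zero. By (16), the error terms in (14) are summable, so $\mathcal E_s$ converges. Consequently, $\|Z^s-\mathbf 1\otimes u^*\|$ converges for every $u^*\in\mathcal U^*$.

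Let $Z^\infty\in\mathcal U^N$ be a cluster point of the bounded sequence $Z^s$. Since $\Delta_s\to0$ and $\Psi(V^s)\to0$, we have $\Psi(Z^\infty)=0$. Hence $Z^\infty=\mathbf 1\otimes u^\infty$ with $u^\infty\in\mathcal U^*$. The sequence $\|Z^s-Z^\infty\|$ converges and has a subsequence tending to zero, so $Z^s\to Z^\infty$. By (21), $a^t\to u^\infty$. Since $A$ is Schur stable, $x^k\to h(u^\infty)$. ∎

We now turn to rates. The initial data enter through

$$R^2:=N\operatorname{dist}(u^0,\mathcal U^*)^2+\frac{\|g^*\|^2}{L^2},$$

$$\Theta:=\sqrt{M/L}\,\Big(3c_A\|\tilde C\|\|x^0-h(u^0)\|+2\|\tilde Du^0+\tilde C(I-A)^{-1}Ew\|\Big).$$

**Theorem 2 (Convergence rates).** *Let Assumptions 1–3 hold. There is an absolute constant $c$ with the following properties.*

*(a) Let $T_s=2^{s-1}\lceil3/\sqrt\gamma\rceil$. Let epoch $1$ contain enough stages that $K_1\ge K^*$, and let each later epoch contain one stage. Then, for $k\ge4K_1$,*

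$$F(u^k)-F^*\le\frac{cL\big(R^2+e^{-K_1/\bar\tau}\Theta^2\big)}{\gamma k^2}. \tag{24}$$

*Moreover, $k^2(F(u^k)-F^*)\to0$.*

*(b) Suppose that $F(u)-F^*\ge\frac{N\mu}2\operatorname{dist}(u,\mathcal U^*)^2$ on $\mathcal U$ for some $\mu\in(0,L]$, and let $\kappa=L/\mu$. Let $T_s=T=\lceil3\sqrt{\kappa/\gamma}\rceil$ and $K_t=K$, where $K\ge K^*$ is a multiple of $T$. Then, for $k\ge8K$,*

$$\|u^k-u^\infty\|^2\le cK(\kappa R^2+\Theta^2)\exp\Big(-\frac{k-8K}{c\,(\tau+\sqrt{\kappa/\gamma})}\Big). \qquad □\tag{25}$$

*Proof.* Both schedules are admissible. We first derive two bounds that are used in both parts.

*1) Preliminary bounds.* From $\xi^0=A^{K_0}(x^0-h(u^0))$, $\hat d^1=Q_{K_0}r^0$, and (19), we get $\omega_1\le\delta_1\Theta$. By (22), $e_1\le\delta_1\Theta^2$.

Next, let $V\in\mathcal U^N$ and suppose that $\|u-\bar v\|\le q\|V_\perp\|$. Smoothness and (12) give

$$\mathcal B(\mathbf 1\otimes u)\le2\mathcal B(V)+L\|\mathbf 1\otimes u-V\|^2\le2\mathcal B(V)+L(1+Nq^2)\|V_\perp\|^2 .$$

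Since $\|\nabla F(u^*)\|\le\sqrt N\|g^*\|$, we also have $\langle\nabla F(u^*),u-\bar v\rangle\le L\|V_\perp\|^2+Nq^2\|g^*\|^2/L$. By (13),

$$F(u)-F^*\le(2+Nq^2)\Psi(V)+Nq^2\|g^*\|^2/L. \tag{26}$$

*2) Part (a).* A time $k\ge4K_1$ lies in an epoch $t+1$ with $t\ge1$. Let $s$ be the last stage of epoch $t$. Then $K_1\le2T_s$ and

$$k\le2\Big(K_0+\sum_{l\le s+1}T_l\Big)\le12T_s .$$

Since $T_s\sqrt\gamma\ge K^*\sqrt\gamma/2\ge\ln(4N)$, we have $Nq_{T_s}^2\le e^{-T_s\sqrt\gamma}\le1/(\gamma T_s^2)\le1$. By (20) and (26),

$$F(u^k)-F^*\le\frac{3J_s}{\alpha_s}+e^{-T_s\sqrt\gamma}\,\frac{\|g^*\|^2}L .$$

Choose $u^*$ nearest to $u^0$. Then (11) and $T_1\le4/\sqrt\gamma$ give $P_1\le R^2$. By (23) with $t_0=1$, we get $J_s\le8(R^2+\delta_1\Theta^2)$. Now (24) follows from (11) and $k\le12T_s$. The last assertion follows because $J_s\to0$.

*3) Part (b).* Redefine $\mathcal E_s$ and $P_t$ as their minima over $u^*\in\mathcal U^*$. Inequalities (14) and (16) remain valid, and (11) gives $P_1\le\kappa R^2$.

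By (26) with $q=0$ and quadratic growth, $N\operatorname{dist}(\bar v^s,\mathcal U^*)^2\le4\Psi(V^s)/\mu$. Also $\|V^s_\perp\|^2\le\Psi(V^s)/\mu$, and $1/\mu\le228\alpha_s$ by (11). Therefore

$$\operatorname{dist}(Z^s,\mathbf 1\otimes\mathcal U^*)\le\Delta_s+3\sqrt{228\,\alpha_s\Psi(V^s)},$$

and so $\mathcal E_s\le2053J_s$. With $c_0=1/8212$, (14) and (16) yield

$$P_{t+1}\le e^{-c_0K/T}P_t+e_t,\qquad\mathcal J_t\le4(P_t+e_t). \tag{27}$$

Set

$$\delta=e^{-K/\bar\tau},\qquad\chi=\max\{e^{-c_0K/(2T)},\delta^{1/8}\},\qquad\iota=c_0/3,\qquad\Omega=\frac{P_1+e_1}{\iota\chi^2}.$$

Then $e^{-c_0K/T}\le(1-\iota)\chi$. By (22), $\delta^{1/2}\le50^{-3}\le\iota$, so $\delta\le\iota\chi^4$. We claim that

$$P_t\le\Omega\chi^t,\qquad e_t\le\iota\,\Omega\chi^{t+1}.$$

This holds for $t=1$. Suppose that it holds up to $t$. Then (27) gives $P_{t+1}\le\Omega\chi^{t+1}$ and $\mathcal J_l\le8\Omega\chi^l$ for $l\le t$. By (18), $e_{t+1}\le\frac{17}{64}\delta\,\Omega\chi^{t-2}\le\iota\,\Omega\chi^{t+2}$. This proves the claim.

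By (17), $\|a^{t+1}-a^t\|^2\le320K\Omega\chi^{t-1}$. Since $\chi$ is at most an absolute constant smaller than $1$, summing the increments gives

$$\|a^t-u^\infty\|^2\le cK(\kappa R^2+\Theta^2)\chi^{t-3}.$$

For $k$ in epoch $t$, we have $t-3\ge(k-8K)/(2K)$. Finally, $\ln(1/\chi)=K\min\{c_0/(2T),1/(8\bar\tau)\}$, where $T\le4\sqrt{\kappa/\gamma}$ and $\bar\tau\le\tau+\sqrt{\kappa/\gamma}$. This proves (25). ∎

In part (a), the plant dynamics affect only the start-up time and the exponentially weighted term in (24). In part (b), one can take $K\le K^*+T$, and the accuracy $\|u^k-u^\infty\|^2\le\epsilon$ then holds after

$$O\Big(\big(\tau+\sqrt{\kappa/\gamma}\big)\ln\big(\Gamma\bar\tau\kappa\,(1+(R^2+\Theta^2)/\epsilon)\big)\Big)$$

steps. The growth condition concerns only the total cost and allows multiple optimizers. For $\mathcal U=\mathbb R^m$, it follows from restricted strong convexity of $F$ by integrating along the segment to the nearest optimizer. Unlike Theorem 1, both parts require an upper bound on $K^*$ to set the schedule, and part (b) also requires $\mu$. We have not optimized the constants.

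## 4 Worst-Case Examples

In this section, we use explicit examples to show that the rates cannot be improved and to examine the controller (4).

Consider instances with $\mathcal U=\mathbb R^m$, $u^0=0$, $C_i=0$, $D_i=0$, and costs that do not depend on $y$. Following [12], we call a controller *first-order* if it acts on these instances as follows. Each agent maintains a subspace of $\mathbb R^m$, initially $\{0\}$. In each step, it may enlarge this subspace by gradients of its own cost at points of the subspace, and then by vectors from its neighbors' subspaces. The input $u_i^k$ is the $i$th block of a vector in its subspace. Both (4) and (5)–(8) are first-order controllers.

Parts (a) and (b) below adapt the constructions of Nesterov [23] and Scaman et al. [12] to the applied input.

**Proposition 1 (Lower bounds).** *Let $N$ be a multiple of $3$, $\gamma=\sin^2(\pi/(2N))$, $0<\mu\le L$, $\kappa=L/\mu$, and $\tau\ge1$. For every $k$, the following hold.*

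*(a) There is an instance with gap $\gamma$ and $L$-smooth convex costs on which every first-order controller satisfies*

$$F(u^k)-F^*\ge\frac{LR^2}{24\,(2+3k\sqrt\gamma)^2}>0 .$$

*(b) There is an instance with gap $\gamma$ and $2L$-smooth, $\mu$-strongly convex costs on which every first-order controller satisfies $\|u^k-u^*\|\ge\frac1{300}e^{-8k\sqrt{\gamma/\kappa}}$.*

*(c) There is a single-agent plant satisfying Assumption 1 with $c_A=1$ such that, for the cost $\frac12y^2$, every deterministic causal controller satisfies $|u^k-u^*|\ge e^{-k/\tau}$ for one of the disturbances $w=\pm1$.*

*In (a) and (b), $\Theta=0$. In (b) and (c), $R$, $\Theta$, and $\Gamma$ are bounded independently of $k$.* □

*Proof.* For (a) and (b), take the path graph with Laplacian $\mathcal L$ and let $W=I-\mathcal L/4$. Its gap is $\gamma$, and $\gamma\ge1/N^2$. Write $u(l)$ for the scalar coordinates of $u$, with the convention $u(0)=1$ and $u(m+1)=0$.

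Give the first third of the agents the cost $\frac L4\sum_{l\text{ even}}(u(l)-u(l+1))^2$, where $0\le l\le m$. Give the last third the same sum over odd $l$, and give the middle third the zero cost. Add $\frac{\mu'}2\|u\|^2$ to every cost, with $\mu'=0$ in (a) and $\mu'=\mu$ in (b). Then

$$F(u)=\frac{NL}{12}\sum_{l=0}^m\big(u(l)-u(l+1)\big)^2+\frac{N\mu'}2\|u\|^2 .$$

If $m<N$, append unused coordinates so that every agent has an input. New coordinates become nonzero alternately in the two outer groups, which are more than $N/3$ links apart. Hence $u^k$ is supported on the first $j:=1+\lfloor3k/N\rfloor\le1+3k\sqrt\gamma$ coordinates.

For (a), let $m=2j+1$. The minimum of $F$ on this support is $NL/(12(j+1))$, whereas $F^*=NL/(24(j+1))$. The optimizer is $u^*(l)=1-l/(m+1)$. Thus $\|u^*\|^2\le\frac23(j+1)$ and $\|g^*\|^2\le NL^2/16$. It follows that $R^2\le N(j+1)$, which proves (a).

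For (b), the optimizer is

$$u^*(l)=\frac{\sinh((m+1-l)\vartheta)}{\sinh((m+1)\vartheta)},\qquad\cosh\vartheta=1+3/\kappa ,$$

so $\vartheta\le\sqrt{6/\kappa}$. For large $m$, we have $\|u^k-u^*\|\ge u^*(j+1)\ge\frac12e^{-(j+1)\vartheta}$. Since $(j+1)\vartheta\le5+8k\sqrt{\gamma/\kappa}$, the claim follows. The bound $0\le u^*(l)\le e^{-l\vartheta}$ keeps $R$ bounded.

For (c), let $\rho=e^{-1/\tau}$ and let the state have dimension $k+1$, with $x^0=0$. Let $A$ have entries $\rho$ on its superdiagonal and zeros elsewhere. The input enters the first state, the disturbance enters the last state, and $y$ is the first state. Then $\|A^l\|\le\rho^l$, $G=1$, and $u^*=-\rho^kw$. The outputs $y^0,\dots,y^k$ do not depend on $w$, so $u^k$ is the same for $w=1$ and $w=-1$. This gives the bound. For $u^0=0$, we have $R\le1$, $\Gamma=10$, and $\Theta\le2+3/\sqrt{1-\rho^2}$. ∎

Part (a) matches (24). Its dimension grows with $k$, so it is consistent with the $o(1/k^2)$ decay on each fixed instance. Parts (b) and (c) show that neither term of the time constant $\tau+\sqrt{\kappa/\gamma}$ can be reduced in order.

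We finally return to the controller (4).

**Proposition 2 (Divergence on a weakly connected network).** *Let $N=2$, $A=0$, $B=C=I_2$, $D=0$, and $w=0$. With $y=(y(1),y(2))$, let*

$$\Phi_1=\tfrac12\big(y(1)+2y(2)\big)^2,\qquad\Phi_2=\tfrac12\big(2y(1)+y(2)\big)^2,\qquad W=\begin{bmatrix}1-\theta&\theta\\\theta&1-\theta\end{bmatrix}.$$

*If $0<\eta\le1$ and $0<\theta\le\eta/32$, then the closed loop with the controller (4) has an exponentially growing trajectory.* □

*Proof.* The subspace $x=(b_0,-b_0)$, $u_{(1)}=(b_1,b_2)$, $u_{(2)}=(-b_2,-b_1)$ is invariant, with dynamics

$$b_0^+=b_1,\qquad b_1^+=(1-\theta)b_1-\theta b_2+\eta b_0,\qquad b_2^+=(1-\theta)b_2-\theta b_1+2\eta b_0 .$$

Its eigenvalues are the numbers $1+\lambda$ with

$$(1+\lambda)\lambda(\lambda+2\theta)-\eta(\lambda-\theta)=0 .$$

The left side equals $\eta\theta>0$ at $\lambda=0$. At $\lambda=\eta/4$, it is at most $(\frac{25}{256}-\frac7{32})\eta^2<0$. Hence there is a real eigenvalue larger than $1$. ∎

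This example satisfies all the assumptions of [1]. The stepsize bound in [1, Theorem 1] depends on $W$ only through its smallest eigenvalue, which is $1-2\theta\ge1/2$ here. With the free constant of that theorem set to $1/4$, the bound admits all sufficiently small $\eta$, uniformly in $\theta$. It therefore admits pairs $(\eta,\theta)$ for which the loop diverges. A valid stepsize bound for (4) must also involve the spectral gap. Theorems 1 and 2 apply to this example for every $\theta\in(0,1/32]$.

## 5 Conclusions

We presented a distributed controller that steers a stable linear plant to an exact minimizer of a sum of private smooth convex costs, using local outputs and respecting commonly known input constraints. With sufficiently long hold times, it attains the optimal order of convergence among first-order controllers, both for convex costs and under quadratic growth. The analysis assumes an exact steady-state gain, a constant disturbance, noiseless measurements, and synchronous communication with a known bound on the spectral gap. The $O(1/k^2)$ rate uses growing hold times, and we do not claim that the threshold $K^*$ is the smallest possible. Errors in the gain, time-varying disturbances, private constraint sets, and nonlinear plants remain to be studied.

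## References

1. A. Mehrnoosh and G. Bianchin, "Distributed feedback optimization of linear multi-agent systems," extended abstract.
2. A. Mehrnoosh and G. Bianchin, "Distributed optimization of linear multi-agent systems via feedback-DGD," arXiv:2403.18386, 2024.
3. A. Hauswirth, S. Bolognani, G. Hug, and F. Dörfler, "Timescale separation in autonomous optimization," IEEE Trans. Autom. Control, vol. 66, no. 2, pp. 611–624, 2021.
4. M. Colombino, E. Dall'Anese, and A. Bernstein, "Online optimization as a feedback controller: Stability and tracking," IEEE Trans. Control Netw. Syst., vol. 7, no. 1, pp. 422–432, 2020.
5. G. Bianchin, J. I. Poveda, and E. Dall'Anese, "Online optimization of switched LTI systems using continuous-time and hybrid accelerated gradient flows," Automatica, vol. 146, 110579, 2022.
6. G. Carnevale, N. Bastianello, L. Schenato, G. Notarstefano, and R. Carli, "Timescale separation through the lens of operator theory," arXiv:2608.02443, 2026.
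7. M. Bianchi and F. Dörfler, "A stability condition for online feedback optimization without timescale separation," arXiv:2412.10964, 2024.
8. N. Yousefi and J. W. Simpson-Porco, "Removing time-scale separation in feedback-based optimization via estimators," arXiv:2511.03903, 2025.
9. G. Carnevale, N. Mimmo, and G. Notarstefano, "Nonconvex distributed feedback optimization for aggregative cooperative robotics," arXiv:2302.01892, 2023.
10. W. Wang, Z. He, G. Belgioioso, S. Bolognani, and F. Dörfler, "Online feedback optimization over networks: A distributed model-free approach," arXiv:2403.19834, 2024.
11. W. Wang, Z. He, G. Belgioioso, S. Bolognani, and F. Dörfler, "Decentralized feedback optimization via sensitivity decoupling: Stability and sub-optimality," arXiv:2311.09408, 2023.
12. K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," in Proc. ICML, 2017.
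13. D. Kovalev, A. Salim, and P. Richtárik, "Optimal and practical algorithms for smooth and strongly convex decentralized optimization," arXiv:2006.11773, 2020.
14. H. Li and Z. Lin, "Accelerated gradient tracking over time-varying graphs for decentralized optimization," arXiv:2104.02596, 2021.
15. A. Marchetti, B. Chachuat, and D. Bonvin, "Modifier-adaptation methodology for real-time optimization," Ind. Eng. Chem. Res., vol. 48, no. 13, 2009.
16. R. Schneider, P. Milosavljevic, and D. Bonvin, "Distributed modifier-adaptation schemes for the real-time optimisation of uncertain interconnected systems," Int. J. Control, vol. 92, no. 5, pp. 1123–1136, 2019.
17. G. Belgioioso, D. Liao-McPherson, M. Hudoba de Badyn, S. Bolognani, R. S. Smith, J. Lygeros, and F. Dörfler, "Online feedback equilibrium seeking," IEEE Trans. Autom. Control, vol. 70, no. 1, pp. 203–218, 2025.
18. M. Zhu and S. Martínez, "Discrete-time dynamic average consensus," Automatica, vol. 46, no. 2, pp. 322–329, 2010.
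19. A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," SIAM J. Optim., vol. 27, no. 4, pp. 2597–2633, 2017.
20. H. Li, C. Fang, W. Yin, and Z. Lin, "Decentralized accelerated gradient methods with increasing penalty parameters," IEEE Trans. Signal Process., vol. 68, 2020.
21. Y. Nesterov, "Gradient methods for minimizing composite functions," Math. Program., vol. 140, pp. 125–161, 2013.
22. G. Lan and Y. Ouyang, "Accelerated gradient sliding for structured convex optimization," Comput. Optim. Appl., vol. 82, 2022.
23. Y. Nesterov, Introductory Lectures on Convex Optimization. Kluwer, 2004.
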